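# The separable Fréchet spaces in which Cramér's condition implies Cramér's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $\mathbb R^d$, the empirical means of an i.i.d. sequence satisfy the full large deviation principle as soon as each linear form has some finite exponential moment. We determine the separable Fréchet spaces in which this statement remains true. They are those in which every continuous seminorm is dominated by $\sup_k|\lambda_k|/\log(k+2)$ for some equicontinuous sequence of linear forms $(\lambda_k)$. In every other separable Fréchet space, even the weak law of large numbers fails for a law whose linear forms are all subgaussian. We also solve the problem for the duals of separable Fréchet spaces, with the topology of compact convergence. It follows that a separable Fréchet space is nuclear if and only if the statement holds both in the space and in its dual. Finally, if the exponential moment is required of each continuous seminorm instead of each linear form, the admissible separable Fréchet spaces are exactly the Montel spaces.

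## 1 Introduction

Let $\overline X_n$ be the empirical means of an i.i.d. sequence of random vectors, and let $p$ be the pressure, that is, the log-Laplace transform of $X_1$. In finite dimension, the full large deviation principle (LDP) holds with rate function $p^*$ under *Cramér's condition*: each linear form of $X_1$ has some finite exponential moment [DZ98, Section 6.1]. The condition cannot simply be dropped [Din91].

Bahadur and Zabell [BZ79] carried the theory to locally convex spaces, and Cerf [Cer07] examined which topological hypotheses it needs. Petit [Pet11, Pet19] then proved the weak LDP, with entropy $s=-p^*$, for every law on every measurable locally convex space. Under convex-tightness he also obtained the upper bound for convex sets. The upper bound for all closed sets is another matter. Outside weak topologies [DG87], it is classically derived from exponential moments of a norm [DV76] or of the gauge of a compact set [dA85]. We ask here in which spaces the finite-dimensional theorem is true as it stands, with a hypothesis on linear forms only.

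For separable Fréchet spaces, the answer is an explicit geometric condition, which we call *log-nuclearity*. Every continuous seminorm $q$ must satisfy
$$q(x)\le \sup_{k\ge1}\frac{|\lambda_k(x)|}{\log(k+2)}$$
for some equicontinuous sequence $(\lambda_k)$. Arbitrary weights tending to $0$ would describe the Schwartz spaces [Ter69], and the weights $1/k$ would describe the nuclear spaces.

Passing from scalar to vector information usually calls for nuclearity, as in Minlos's theorem [Min59] or in the comparison of weak and absolute summability [Pie72]. Cramér's theorem singles out a larger class. For instance, it holds in the Hölder space $\bigcap_{\beta<1/2}C^\beta$ and fails in the Sobolev space $\bigcap_{\beta<1/2}H^\beta$, and neither space is nuclear. Nuclearity reappears when the theorem is required in a space and in its dual at the same time.

The proof runs as follows. Sufficiency combines Baire's theorem, a union bound and the results of [Pet11], and is valid in all complete spaces. The work lies in the converse. If no counterexample exists, a separation argument dominates each seminorm by an exponential Orlicz norm with respect to a measure on the dual. This step is Pietsch's domination argument [Pie67]; Orlicz versions of summing operators go back at least to [Ass72]. The measure carries no bound on the number of linear forms involved. Our main step, Theorem 5.1.1, shows that five consecutive dominations of this kind can be replaced by one sequence of forms with logarithmic weights. It uses a trace estimate, a chaining through finite-dimensional subspaces, and the $\varepsilon$-net theorem of Haussler and Welzl [HW87]. Its conclusion resembles Talagrand's description of bounded Gaussian processes by convex hulls [Tal87], which we do not use.

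We also treat the hypothesis that each seminorm has some exponential moment. Its sufficiency in Montel spaces is a standard tightness argument, as is the sufficiency of Cramér's condition in nuclear Fréchet spaces, and we claim no novelty for these two facts. To our knowledge, the characterizations are new.

## 2 Setting

### 2.1 Entropy and pressure

All vector spaces are real and all locally convex spaces are Hausdorff. If $q$ is a seminorm on $X$, we write $q^\circ$ for the set of linear forms $\lambda$ with $|\lambda|\le q$. It is compact for pointwise convergence, and the Hahn–Banach theorem gives
$$q=\sup_{\lambda\in q^\circ}|\lambda|,\qquad (q+q')^\circ=q^\circ+q'^\circ. \tag{1}$$
We denote by $X_q$ the Banach space obtained by completing $X/\ker q$, and by $\|\lambda\|_q=\sup_{q\le1}|\lambda|$ the dual norm.

A locally convex space $X$ is *measurable*, in the sense of [Pet11], if $X_q$ is separable for every continuous seminorm $q$. It is endowed with the $\sigma$-algebra $\mathcal F$ generated by the balls of these seminorms. Addition and the elements of the dual $X^*$ are then measurable. For a separable Fréchet space, $\mathcal F$ is the Borel $\sigma$-algebra.

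Let $(X_n)_{n\geq1}$ be i.i.d. with law $\mu$ on $\mathcal F$. The entropy and the pressure are
$$s(x)=\inf_V\liminf_{n\to\infty}\frac1n\log\mathbb P(\overline X_n\in V),\qquad p(\lambda)=\log\mathbb E\,e^{\lambda(X_1)},$$
where $V$ ranges over the measurable neighbourhoods of $x$ and $\lambda\in X^*$. We put $p^*(x)=\sup_\lambda(\lambda(x)-p(\lambda))$. We use the following result of [Pet11]; see also [Pet19, Theorem 5].

**(P)** *For every law on a measurable locally convex space, $s=-p^*$, and $s$ is unchanged if $\liminf$ is replaced by $\limsup$ in its definition.*

The large deviation lower bound holds by the definition of $s$. We say that $\mu$ *satisfies the LDP* if
$$\forall A\in\mathcal F\qquad\limsup_{n\to\infty}\frac1n\log\mathbb P(\overline X_n\in A)\le\sup_{\overline A}s .$$
The LDP is *good* if, in addition, the level sets $\{s\ge-t\}$ are compact. An LDP with a lower semicontinuous rate function necessarily has rate function $-s$, so our counterexamples exclude every such rate function.

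### 2.2 Two moment conditions

Cramér's condition has two natural readings in infinite dimension.

**(C)** For every $\lambda\in X^*$ there is $t>0$ with $\mathbb E\,e^{t|\lambda(X_1)|}<\infty$.

**(C′)** For every continuous seminorm $q$ there is $t>0$ with $\mathbb E\,e^{tq(X_1)}<\infty$.

Condition (C) means that $0$ is an internal point of $\{p<\infty\}$. We say that *Cramér's theorem holds in $X$* if every law satisfying (C) satisfies the LDP.

### 2.3 Log-nuclear spaces

Put $\ell_k=\log(k+2)$ for $k\ge1$, so that $\ell_k\ge1$.

**Definition 2.3.1.** A locally convex space $X$ is *log-nuclear* if, for every continuous seminorm $q$, there are a continuous seminorm $q'$ and a sequence $(\lambda_k)$ in $q'^\circ$ such that
$$\forall x\in X\qquad q(x)\le\sup_k\frac{|\lambda_k(x)|}{\ell_k}. \tag{2}$$
It is *dually log-nuclear* if, for every continuous seminorm $q$, there are a continuous seminorm $q'\ge q$ and a sequence $(u_k)$ in the unit ball of $X_q$ such that
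$$\forall\lambda\in X_q^*\qquad\|\lambda\|_{q'}\le\sup_k\frac{|\lambda(u_k)|}{\ell_k}. \tag{3}$$

A constant factor in (2) or (3) can be absorbed into $q'$. Condition (3) says that the image of $\{q'\le1\}$ in $X_q$ lies in the closed convex hull of the points $\pm u_k/\ell_k$. A log-nuclear space is measurable, because $x\mapsto(\lambda_k(x)/\ell_k)_k$ takes its values in the separable space $c_0$.

## 3 Cramér's theory

### 3.1 Statement of the main results

**Theorem 3.1.1.** *In a complete log-nuclear space, every law satisfying (C) satisfies a good LDP, and $\overline X_n$ converges in probability.*

**Theorem 3.1.2.** *Cramér's theorem holds in a separable Fréchet space $X$ if and only if $X$ is log-nuclear.*

*More precisely, if $X$ is not log-nuclear, then for every $\alpha\ge1$ there are a symmetric law carried by a countable set and a continuous seminorm $q$ such that*

- *$\mathbb E\exp(|\lambda(X_1)|^\alpha)<\infty$ for every $\lambda\in X^*$;*
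- *the level sets of $s=-p^*$ are compact;*
- *$q(\overline X_n)\to\infty$ in probability.*

So the class of spaces does not change if one strengthens (C) to finiteness of $p$ everywhere, or to subgaussian tails. Nor does it change if one weakens the conclusion to the weak law of large numbers.

Next, let $\Phi$ be a separable Fréchet space, and give $\Phi^*$ the topology of uniform convergence on compact sets. Then $\Phi^*$ is complete and its dual is $\Phi$ [Jar81]. It is measurable, since $C(K)$ is separable for each compact $K\subset\Phi$.

**Theorem 3.1.3.** *Cramér's theorem holds in $\Phi^*$ if and only if $\Phi$ is dually log-nuclear. The LDP is then good.*

**Corollary 3.1.4.** *A separable Fréchet space $\Phi$ is nuclear if and only if Cramér's theorem holds both in $\Phi$ and in $\Phi^*$.*

Recall that a Fréchet space is *Montel* if its closed bounded sets are compact.

**Theorem 3.1.5.** *A separable Fréchet space is Montel if and only if every law satisfying (C′) satisfies the LDP. The LDP is then good.*

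### 3.2 Examples of applications

The facts about spaces used here are proved in Section 4.

- **Nuclear spaces.** Cramér's theorem holds in every complete nuclear space, for instance in $\mathcal S$, $\mathcal S'$, $\mathcal D'$ and $\mathbb R^I$.

- **Banach spaces.** It holds in a separable Banach space only if the dimension is finite.

- **Spaces built on $L^r$ norms.** Suppose that a separable Fréchet space has a fundamental system of seminorms whose spaces $X_q$ share a finite cotype. This covers Hilbertian seminorms, and $L^r$ or Sobolev norms with a fixed exponent $r<\infty$. Then Cramér's theorem holds if and only if the space is nuclear.

- **Sequence spaces.** Let $a_{j,k}>0$ be nondecreasing in $j$. Let $c_0(a)$ be the space of sequences with $a_{j,k}x_k\to0$ for every $j$, with the norms $q_j(x)=\sup_ka_{j,k}|x_k|$. Cramér's theorem holds in $c_0(a)$ if and only if
$$\forall j\quad\exists j'\ge j\quad\exists t>0\qquad\sum_k\exp\Big(-t\,\frac{a_{j',k}}{a_{j,k}}\Big)<\infty. \tag{4}$$
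It holds for $a_{j,k}=\ell_k^{\,j}$ and fails for $a_{j,k}=\ell_k^{\,1-1/j}$.

- **Hölder and Sobolev scales.** Let $0<\gamma\le1$. By Ciesielski's isomorphism [Cie60], $\bigcap_{\beta<\gamma}C^\beta[0,1]$ is isomorphic to $c_0(a)$ with $a_{j,k}=k^{\beta_j}$ and $\beta_j\uparrow\gamma$. Cramér's theorem holds there by (4). The space is not nuclear, since $\sum_kk^{\beta_j-\beta_{j'}}=\infty$ when $\beta_j>0$. The space $\bigcap_{\beta<\gamma}H^\beta(\mathbb T)$ is Montel, has Hilbertian norms, and is not nuclear for the same reason. In it, (C′) implies the LDP and (C) does not.

## 4 Back to the hypotheses

### 4.1 Log-nuclearity: an equivalent definition

**Proposition 4.1.1.** *Let $\beta>0$. Replacing $\ell_k$ by $\ell_k^\beta$ in (2) does not change the class of log-nuclear spaces.*

**Proof.** Decreasing $\beta$ weakens the condition, so it suffices to pass from $\beta$ to $2\beta$. Put $w_k=\ell_k^{-\beta}$. Given $q$, choose $\lambda_k\in q'^\circ$ and then $\lambda'_k\in q''^\circ$ with
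$$q\le\sup_kw_k|\lambda_k|,\qquad q'\le\sup_kw_k|\lambda'_k|.$$
For each $k$ we have $|\lambda_k|\le\max_{l\le k}w_l|\lambda'_l|+w_kq''$. By (1), we can write $\lambda_k=\rho_k+w_k\eta_k$ with $|\rho_k|\le\max_{l\le k}w_l|\lambda_l'|$ and $\eta_k\in q''^\circ$. Since $w_k\le w_l$ for $l\le k$,
$$q\le\sup_lw_l^2|\lambda'_l|+\sup_kw_k^2|\eta_k| .$$
We conclude by interleaving the two sequences and using $\ell_{2k}\le2\ell_k$. ∎

### 4.2 Comparison with nuclearity

For $q\le q'$, the map $X_{q'}\to X_q$ is *$(r,2)$-summing* if $\sum_iq(x_i)^r$ is bounded over all finite families with $\sup_{\lambda\in q'^\circ}\sum_i\lambda(x_i)^2\le1$. We use three classical facts.

- A space is nuclear if and only if, for every $q$, some $q'$ makes this map $(2,2)$-summing [Pie72].
- A nuclear space has a fundamental system of Hilbertian seminorms, and for each of them $q'$ can be chosen Hilbertian with $X_{q'}\to X_q$ of trace class [Pie72].
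- A product of sufficiently many $(r,2)$-summing maps, their number depending only on $r<\infty$, is $(2,2)$-summing [KRT80].

Let $(\varepsilon_i)$ be independent uniform signs.

**Lemma 4.2.1.** *Let $q\le\sup_k|\lambda_k|/\ell_k$, and let $(x_i)$ be a finite family with $\sup_k\sum_i\lambda_k(x_i)^2\le\sigma^2$. Then $\mathbb E\,q(\sum_i\varepsilon_ix_i)^2\le C_0\sigma^2$, with $C_0$ universal.*

**Proof.** Take $\sigma=1$. For $u\ge3$, Hoeffding's inequality gives
$$\mathbb P\Big(q\big(\textstyle\sum_i\varepsilon_ix_i\big)>u\Big)\le2\sum_ke^{-u^2\ell_k^2/2}\le2e^{-u^2/4}\sum_k(k+2)^{-2}.$$
Integrating in $u$ gives the result. ∎

**Proposition 4.2.2.** *A locally convex space is nuclear if and only if it is log-nuclear and dually log-nuclear. A log-nuclear space is also nuclear if, for a fundamental system of seminorms, the spaces $X_q$ have a common cotype $r<\infty$.*

**Proof.** Let $X$ be nuclear. It suffices to check (2) and (3) for Hilbertian $q$. For a suitable $q'$, the map $X_{q'}\to X_q$ has the form $x\mapsto\sum_k\sigma_k\lambda_k(x)u_k$, where $(u_k)$ is orthonormal, $\sum_k\lambda_k^2\le q'^2$ and $\sigma_k=O(1/k)$. Then (2) and (3) hold up to the finite factor $(\sum_k\sigma_k^2\ell_k^2)^{1/2}$.

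Conversely, given $q$, take $q'$ as in (3). Then take $q''$ associated with $q'$ by (2). Let $(x_i)$ be a finite family with $\sum_i\lambda(x_i)^2\le1$ on $q''^\circ$, and put $\sigma^2=\sum_iq(x_i)^2$. Choose forms $\eta_i$ with $\|\eta_i\|_q=q(x_i)$ and $\eta_i(x_i)=q(x_i)^2$. We apply the lemma to (3) and to (2):
$$\sigma^2=\mathbb E\Big[\Big(\sum_i\varepsilon_i\eta_i\Big)\Big(\sum_i\varepsilon_ix_i\Big)\Big]\le\Big(\mathbb E\Big\|\sum_i\varepsilon_i\eta_i\Big\|_{q'}^2\Big)^{1/2}\Big(\mathbb E\,q'\Big(\sum_i\varepsilon_ix_i\Big)^2\Big)^{1/2}\le C_0\sigma .$$
Hence $X_{q''}\to X_q$ is $(2,2)$-summing.

Finally, cotype $r$ bounds $(\sum_iq(x_i)^r)^{1/r}$ by a multiple of $(\mathbb E\,q(\sum_i\varepsilon_ix_i)^2)^{1/2}$. By the lemma, (2) then makes $X_{q'}\to X_q$ an $(r,2)$-summing map. Composing enough of these maps gives nuclearity. ∎

### 4.3 Banach spaces and sequence spaces

**Lemma 4.3.1.** *Let $q,q'$ be as in (2). If $q$ is a norm on a subspace $F$ and $q'\le uq$ on $F$, then $\dim F\le e^u$.*

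**Proof.** Fewer than $e^u$ indices satisfy $\ell_k\le u$. A nonzero $x\in F$ annihilated by the corresponding forms would satisfy $q(x)<q'(x)/u\le q(x)$. ∎

In particular, a log-nuclear normed space has finite dimension.

**Proposition 4.3.2.** *The space $c_0(a)$ is log-nuclear if and only if (4) holds.*

**Proof.** Put $b_k=a_{j',k}/a_{j,k}\ge1$. The series in (4) converges for some $t$ if and only if $\#\{k:b_k\le u\}\le e^{Cu}$ for some $C$ and all $u\ge1$. In that case, after reordering, $b_k\ge c\ell_k$ for some $c>0$. The forms $x\mapsto a_{j',k}x_k/c$ then give (2) for $q_j$.

Conversely, suppose that (2) holds for $q_j$ with $q'=Cq_{j'}$. Lemma 4.3.1, applied to the span of the coordinates with $b_k\le u$, gives the counting bound. ∎

## 5 Questions of discretization

In this section $\alpha\ge1$ is fixed, and $C$ denotes constants that depend only on $\alpha$.

### 5.1 From moments to linear forms

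Let $q,q'$ be seminorms on a vector space $Z$. We write $q\prec q'$ if there is **no** random vector $Y$ with finitely many values such that
$$q(Y)=1\ \text{ a.s.},\qquad\forall\lambda\in q'^\circ\quad\mathbb E\exp(|\lambda(Y)|^\alpha)\le e. \tag{5}$$
Taking $Y$ constant shows that $q\prec q'$ implies $q\le q'$. The relation passes to subspaces of $Z$.

**Theorem 5.1.1.** *If $q_0\prec q_1\prec\dots\prec q_5$ on $Z$, there is a sequence $(\lambda_k)$ in $q_5^\circ$ such that*
$$q_0\le C\sup_k\ell_k^{-1/\alpha}|\lambda_k|.$$

It suffices to prove this in finite dimension, with $C$ independent of the dimension. Indeed, the weights tend to $0$, so for each $x$ the sequences satisfying the inequality at $x$ form a closed subset of the compact space $(q_5^\circ)^{\mathbb N}$. The finite-dimensional case and the Hahn–Banach theorem give these sets the finite intersection property.

For the rest of the section, $Z$ has finite dimension. Twice we shall choose a decomposition of $\lambda$ from the fibre of a compact set. We take the lexicographically smallest one, which is a Borel function of $\lambda$.

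### 5.2 Domination by a measure

For a probability measure $m$, consider the Orlicz norm
$$|f|_m=\inf\Big\{c>0:\int\exp(|f/c|^\alpha)\,dm\le e\Big\}.$$
It satisfies $|f|_m\le\|f\|_\infty$. For $x\in Z$, let $\hat x$ be the function $\lambda\mapsto\lambda(x)$.

**Lemma 5.2.1.** *If $q\prec q'$, there is a probability measure $m$ on $q'^\circ$ such that $q(x)\le|\hat x|_m$ for all $x$.*

**Proof.** We may assume $q\ne0$. Let $G\subset C(q'^\circ)$ be the convex hull of the functions $\exp(|\hat x|^\alpha)$ with $q(x)=1$. By hypothesis, $G$ does not meet the open convex set $\{g:\max g<e\}$. A nonzero functional separating them is bounded above on the latter set, hence positive. After normalization it is a probability $m$ with $\int g\,dm\ge e$ on $G$. Thus $|\hat x|_m\ge1$ whenever $q(x)=1$. ∎

**Lemma 5.2.2.** *Let $0<\delta\le1$ and $K=\exp(\delta^{-\alpha})$. Every bounded measurable $f$ satisfies*
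$$|f|_m\le\delta\|f\|_\infty+K\|f\|_{L^2(m)}.$$

**Proof.** Let $c$ be the right-hand side, which we may assume positive, and let $g=|f|/c$. Then $g\le1/\delta$ and $\int g\,dm\le1/K$. By convexity, $\exp(u^\alpha)\le1+Ku$ on $[0,1/\delta]$. Hence $\int\exp(g^\alpha)\,dm\le2$. ∎

### 5.3 Reduction of the dimension

**Lemma 5.3.1.** *Let $q\prec q'\prec q''$ and $0<\varepsilon\le1$. There is a subspace $V$ of $Z^*$ such that*
$$\dim V\le\exp(C\varepsilon^{-\alpha}),\qquad q^\circ\subset V+\varepsilon q''^\circ .$$

**Proof.** Lemma 5.2.1 gives a measure $m$ on $q'^\circ$ dominating $q$, and a measure $m'$ on $q''^\circ$ dominating $q'$. Put $\delta=\varepsilon/4$ and $K=\exp(\delta^{-\alpha})$. Let $Tx$ be the class of $\hat x$ in $L^2(m')$, and let $H=T(Z)$ with its Euclidean norm. Then $\|Tx\|\le q''(x)$, and Lemma 5.2.2 gives
$$q'(x)\le\delta q''(x)+K\|Tx\|.$$
By (1), each $\lambda\in q'^\circ$ can be written as
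$$\lambda(x)=a_\lambda(x)+\langle h_\lambda,Tx\rangle,\qquad a_\lambda\in\delta q''^\circ,\quad h_\lambda\in H,\quad\|h_\lambda\|\le K .$$
Put $f_x(\lambda)=\langle h_\lambda,Tx\rangle$. Although $K$ is large, this function satisfies
$$\|f_x\|_\infty\le q'(x)+\delta q''(x)\le2q''(x).$$
We apply Lemma 5.2.2 again, this time to $f_x$ and $m$:
$$q(x)\le|\hat x|_m\le\delta q''(x)+|f_x|_m\le3\delta q''(x)+K\|f_x\|_{L^2(m)}. \tag{6}$$

Now $\|f_x\|^2_{L^2(m)}=\langle STx,Tx\rangle$, where $S=\int h_\lambda\otimes h_\lambda\,dm(\lambda)$ is a positive operator with trace at most $K^2$. So at most $K^4/\delta^2\le K^6$ eigenvalues of $S$ exceed $\delta^2/K^2$. Let $V$ be spanned by the forms $x\mapsto\langle v,Tx\rangle$, where $v$ runs over the corresponding eigenvectors. On the common kernel $V^\perp$ of these forms,
$$K\|f_x\|_{L^2(m)}\le\delta\|Tx\|\le\delta q''(x).$$
By (6), $q\le\varepsilon q''$ on $V^\perp$.

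If $\lambda\in q^\circ$, its restriction to $V^\perp$ therefore extends to an element of $\varepsilon q''^\circ$. The difference between $\lambda$ and this extension vanishes on $V^\perp$, so it belongs to $V$. ∎

### 5.4 Sampling

We use the $\varepsilon$-net theorem for half-spaces ([HW87]; see [Mat02, Chapter 10] for general measures):

*If a Borel probability on $\mathbb R^N$ is carried by a Borel set $A$ and $0<\varepsilon\le1/2$, then some subset of $A$ with at most $C(N+1)\varepsilon^{-1}\log(1/\varepsilon)$ points meets every open half-space of measure at least $\varepsilon$.*

**Lemma 5.4.1.** *Let $m$ be a probability on $q^\circ\cap V$, where $V$ is a subspace of $Z^*$ of dimension $N$. There are sets $F_r\subset q^\circ$, for integers $r\ge1$, such that $\#F_r\le C(N+1)e^{3r}$ and*
$$\forall x\in Z\qquad|\hat x|_m\le2\sup_{r\ge1}\,r^{-1/\alpha}\max_{\lambda\in F_r}|\lambda(x)| .$$

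**Proof.** Let $F_r$ be a net for $\varepsilon=e^{-2r}$. Fix $x$, and let $c$ be larger than the supremum. The half-spaces $\{\pm\hat x>cr^{1/\alpha}\}$ miss $F_r$, so $m(|\hat x/c|^\alpha>r)\le2e^{-2r}$. Hence
$$\int\exp(|\hat x/c|^\alpha)\,dm\le e+\sum_{r\ge1}2e^{r+1-2r}\le e^2 .$$
By Jensen's inequality, $|\hat x|_m\le2^{1/\alpha}c\le2c$. ∎

**Proof of Theorem 5.1.1.** For $i\ge1$, apply Lemma 5.3.1 with $\varepsilon=2^{-i}$ to $(q_1,q_2,q_3)$ and to $(q_3,q_4,q_5)$. The sum $V_i$ of the two subspaces satisfies
$$\dim V_i\le\exp(C2^{i\alpha}),\qquad q_1^\circ\subset V_i+4^{-i}q_5^\circ .$$
This also holds for $i=0$ with $V_0=\{0\}$. Choose Borel maps $\pi_i:q_1^\circ\to V_i$ with $\lambda-\pi_i(\lambda)\in4^{-i}q_5^\circ$, and put
$$\theta_i=\frac{4^i}5(\pi_i-\pi_{i-1}).$$
The map $\theta_i$ takes its values in $q_5^\circ\cap(V_i+V_{i-1})$. For each $x$, uniformly in $\lambda\in q_1^\circ$,
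$$\lambda(x)=5\sum_{i\ge1}4^{-i}\theta_i(\lambda)(x).$$

Let $m$ be the measure on $q_1^\circ$ that dominates $q_0$. Let $m_i$ be its image under $\theta_i$, and let $F_{i,r}\subset q_5^\circ$ be the sets given by Lemma 5.4.1 for $m_i$. Then
$$q_0(x)\le5\sum_{i\ge1}4^{-i}|\hat x|_{m_i}\le5\sup_{i\ge1}2^{-i}|\hat x|_{m_i}\le10\sup_{i,r\ge1}\,(2^{i\alpha}r)^{-1/\alpha}\max_{\lambda\in F_{i,r}}|\lambda(x)| .$$

Give each element of $F_{i,r}$ the height $2^{i\alpha}r$. At most $u^2$ pairs $(i,r)$ have height at most $u$, and each contributes at most $e^{Cu}$ elements. List all the elements, with repetitions, in order of increasing height. The height $h_k\ge2$ of the $k$-th element satisfies $k\le h_k^2e^{Ch_k}$. Hence $\ell_k\le Ch_k$, which proves the theorem. ∎

## 6 Proofs of the main results

### 6.1 The upper bound in a complete space

Let $(Z_n)$ be any sequence of random vectors in a complete measurable locally convex space. Put
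$$\overline r(A)=\limsup_{n\to\infty}\frac1n\log\mathbb P(Z_n\in A),$$
and let $\overline s(x)$ be the infimum of $\overline r$ over the measurable neighbourhoods of $x$. We use the following variant of exponential tightness.

**(T)** For every continuous seminorm $q$ and every $M>0$, there is a finite set $F$ such that $\overline r\big(X\setminus(F+\{q\le1\})\big)\le-M$.

**Lemma 6.1.1.** *Under (T), the sets $\{\overline s\ge-t\}$ are compact, and $\overline r(A)\le\sup_{\overline A}\overline s$ for every $A\in\mathcal F$.*

**Proof.** The function $\overline s$ is upper semicontinuous, and it is at most $-M$ outside the closed set $F+\{q\le1\}$. Its level sets are thus closed and precompact, hence compact.

Suppose that $a=\overline r(A)>-\infty$. Call a set *small* if it is contained in a measurable set $B$ with $\overline r(B)<a$. Finite unions of small sets are small, and $A$ is not small. So some ultrafilter contains $A$ and the complement of every small set. By (T), it contains a translate of $\{q\le1\}$ for every $q$. It is therefore Cauchy, and converges to a point $x\in\overline A$. Every neighbourhood of $x$ belongs to the ultrafilter, so none is small. Thus $\overline s(x)\ge a$. ∎

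For $Z_n=\overline X_n$, property (P) gives $\overline s=s$, so (T) implies a good LDP.

We also record the usual way of checking (T) [dA85]. Suppose that $Q$ is the gauge of a compact convex set containing $0$, that $Q$ is measurable, and that $\mathbb E\,e^{tQ(X_1)}<\infty$ for some $t>0$. Then (T) follows from
$$\mathbb P(Q(\overline X_n)>u)\le\big(e^{-tu}\,\mathbb E\,e^{tQ(X_1)}\big)^n. \tag{7}$$

### 6.2 Sufficiency of log-nuclearity

**Proposition 6.2.1.** *Let $X$ be complete and log-nuclear. Suppose that for every $\lambda\in X^*$ there is $t>0$ such that*
$$\sup_n\frac1n\log\mathbb E\,e^{nt|\lambda(Z_n)|}<\infty. \tag{8}$$
*Then (T) holds.*

**Proof.** Let $q,q',(\lambda_k)$ be as in (2). In the Banach space $X_{q'}^*$, consider the set of $\lambda$ such that $\mathbb E\,e^{n|\lambda(Z_n)|}\le e^n$ for all $n$. It is convex and symmetric, closed by Fatou's lemma, and absorbing by (8) and Jensen's inequality. By Baire's theorem it contains $cq'^\circ$ for some $c>0$. Hence, for all $k$, $n$ and $u$,
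$$\mathbb P(|\lambda_k(Z_n)|>u)\le e^{n(1-cu)}.$$

For $N\ge1$, let
$$B_N=\big\{x:\ \forall k\ \ |\lambda_k(x)|\le\tfrac12\max(\ell_k,\ell_N)\big\}.$$
For $n\ge8/c$,
$$\mathbb P(Z_n\notin B_N)\le e^{n(1-c\ell_N/4)}\sum_ke^{-cn\ell_k/4}\le e^{n(1-c\ell_N/4)} .$$
If $x,y\in B_N$ and $k\ge N$, then $|\lambda_k(x-y)|\le\ell_k$. Split $B_N$ into finitely many pieces on which $\lambda_1,\dots,\lambda_N$ oscillate by at most $1$. By (2), each piece has $q$-diameter at most $1$. Taking $N$ large gives (T). ∎

**Proof of Theorem 3.1.1.** Since $n|\lambda(\overline X_n)|\le\sum_{i\le n}|\lambda(X_i)|$, condition (C) implies (8). This gives a good LDP.

The maximum of $s$ is then $0$ and is attained. If $s(x)=0$, then $\lambda(x)\le p(t\lambda)/t$ for all $t>0$. Letting $t\to0$, for $\lambda$ and for $-\lambda$, gives $\lambda(x)=\mathbb E\,\lambda(X_1)$. So the maximizer is unique. Since the level sets are compact, $\sup s<0$ on each closed set that avoids it. Convergence in probability follows. ∎

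### 6.3 Necessity of log-nuclearity

**Proof of Theorem 3.1.2.** Sufficiency is Theorem 3.1.1. Suppose that $X$ is not log-nuclear, and fix $\alpha\ge1$. By Theorem 5.1.1 and Proposition 4.1.1, there is a continuous seminorm $q$ such that $q\prec q'$ fails for every continuous seminorm $q'$.

Choose continuous seminorms $q_1\le q_2\le\cdots$ such that every continuous seminorm is at most some $q_j$. Take a solution of (5) for $q'=2^jq_j$, and multiply it by $2^j$ and by an independent sign. We obtain a symmetric vector $Y_j$ with finitely many values such that
$$q(Y_j)=2^j,\qquad\forall\lambda\in q_j^\circ\quad\mathbb E\exp(|\lambda(Y_j)|^\alpha)\le e .$$
Let $J$ be independent of the $Y_j$, with $\mathbb P(J=j)=1/(j(j+1))$, and let $\mu$ be the law of $Y_J$.

*Moments.* Each $\lambda\in X^*$ belongs to $q_j^\circ$ for all large $j$, and the remaining $Y_j$ take finitely many values. This proves the first point.

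*Level sets.* Since $u\le1+u^\alpha$ for $u\ge0$, we have $\mathbb E\,e^{\lambda(Y_j)}\le e^2$ for $\lambda\in q_i^\circ$ and $j\ge i$. The series defining $e^{p}$ thus converges uniformly on each $q_i^\circ$, and $p$ is weak\* continuous there.

Let $L=\{p^*\le t\}$. Since $p$ is even,
$$|\lambda(x)-\lambda'(x)|\le\frac{t+p(R(\lambda-\lambda'))}R\qquad(x\in L,\ R>0).$$
Take $R$ large, and then $\lambda'$ close to $\lambda$. This shows that the functions $\hat x$, $x\in L$, are equicontinuous on $q_i^\circ$. They are also uniformly bounded there, as one sees with $\lambda'=0$ and $R=1$. By Ascoli's theorem, $L$ is precompact for each $q_i$. It is closed, hence compact.

*Divergence.* Let $J_1,\dots,J_n$ be the indices used to draw $X_1,\dots,X_n$. Put $u=n^{3/4}$ and $d=2\log_2n$. Then
$$\mathbb P(\max_iJ_i<u)\le\Big(1-\frac1{u+1}\Big)^n\longrightarrow0,$$
$$\mathbb P\big(\exists i\ne i':\ J_i\ge u,\ |J_i-J_{i'}|\le d\big)\le\frac{n^2(2d+1)}{u(u-d)^2}\longrightarrow0 .$$
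Outside these two events, one term has seminorm at least $2^u$ and at least $n^2$ times that of every other term. Therefore $q(\overline X_n)\ge2^u(1-1/n)/n$, which tends to infinity.

Finally, $q$ is bounded on the compact set $\{s\ge-1\}$. For large $R$, the closed set $\{q\ge R\}$ thus has $\sup s\le-1$, while its probability tends to $1$. The LDP fails. ∎

### 6.4 Dual spaces

In this subsection $q,q',\dots$ are continuous seminorms on $\Phi$, and $\Phi_q^*=\{x\in\Phi^*:\|x\|_q<\infty\}$. Each $q^\circ$ is compact in $\Phi^*$. We use two forms of the Banach–Dieudonné theorem [Jar81].

- A subset of $\Phi^*$ is closed if its intersection with every $q^\circ$ is weak\* closed.
- A linear form on $\Phi_q^*$ that is weak\* continuous on $q^\circ$ is given by an element of $\Phi_q$.

**Proof of Theorem 3.1.3.** *Sufficiency.* Assume (C). The set of $\varphi\in\Phi$ with $\mathbb E\,e^{|X_1(\varphi)|}\le2$ is closed, convex, symmetric and absorbing. It therefore contains some ball $\{q\le1\}$. So $\varphi\mapsto X_1(\varphi)$ extends to a bounded linear map $\xi:\Phi_q\to L^1(\mathbb P)$. By Fatou's lemma, $\mathbb E\,e^{|\xi(u)|}\le2$ on the unit ball of $\Phi_q$.

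Take $q'$ and $(u_k)$ as in (3), and put $M=\sup_k|\xi(u_k)|/\ell_k$. For $v\ge4$,
$$\mathbb P(M>v)\le2\sum_ke^{-v\ell_k}\le2e^{-v/2}.$$
The set of $u\in\Phi_q$ with $|\xi(u)|\le M$ a.s. is closed and convex, and contains the points $\pm u_k/\ell_k$. Hence it contains the image of $\{q'\le1\}$. Since $\Phi$ is separable, $\|\cdot\|_{q'}$ is measurable and $\|X_1\|_{q'}\le M$ a.s. Now (7), with $Q=\|\cdot\|_{q'}$, gives a good LDP.

*Necessity.* Assume that Cramér's theorem holds in $\Phi^*$, and take $\alpha=1$. We first show that
$$\forall q\quad\exists q'\ge q\qquad\|\cdot\|_{q'}\prec\|\cdot\|_q\ \text{ on }\Phi_q^* . \tag{9}$$
Suppose that this fails for $q$. Choose $4q\le q_1\le q_2\le\cdots$ such that every continuous seminorm is at most some $q_j$. Taking $q'=2jq_j$, we find a vector $Y_j$ with finitely many values in $\Phi_q^*$ such that
$$\|Y_j\|_{q_j}=2j,\qquad\mathbb E\,e^{|Y_j(\varphi)|}\le e\quad\text{whenever }q(\varphi)\le1 .$$
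Let
$$\mu=\tfrac12\delta_0+\sum_{j\ge1}2^{-j-1}\,\mathrm{law}(Y_j).$$
This law satisfies (C), and $p\le1$ on $\{q\le1\}$. Hence $s(x)\le1-\|x\|_q$.

Let $A_n$ be the finite set of values of $Y_n/n$, and let $A=\bigcup_nA_n$. If $x\in A_n$, then $\|x\|_{q_j}\ge2$ for $j\le n$, and $\|x\|_q\ge8$. So $A$ meets each $q_j^\circ$ in a finite set and is closed. Moreover $\sup_As\le-7$. But
$$\mathbb P(\overline X_n\in A)\ge\mathbb P(X_1\in nA_n,\ X_2=\dots=X_n=0)\ge4^{-n}.$$
This contradicts the LDP and proves (9).

Apply (9) five times, and then Theorem 5.1.1 on $\Phi_q^*$. For every $q$, we obtain $q'\ge q$ and a bounded sequence $(\lambda_k)$ in the dual of $\Phi_q^*$ such that
$$\|x\|_{q'}\le\sup_k\frac{|\lambda_k(x)|}{\ell_k}\qquad(x\in\Phi_q^*). \tag{10}$$

It remains to replace the $\lambda_k$ by elements of $\Phi_q$. By (10), $q^\circ$ is precompact in the Banach space $\Phi_{q'}^*$. It is also closed there, hence compact, so the norm $\|\cdot\|_{q'}$ induces the weak\* topology on it. Now apply (10) to $q'$, obtaining $q''$ and forms $\lambda_k'$ on $\Phi_{q'}^*$. Their restrictions to $\Phi_q^*$ are uniformly bounded and weak\* continuous on $q^\circ$. They are therefore given by a bounded sequence in $\Phi_q$. This is (3), for $q$ and a multiple of $q''$. ∎

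Corollary 3.1.4 follows from Theorems 3.1.2 and 3.1.3 and Proposition 4.2.2.

### 6.5 Montel spaces

**Proof of Theorem 3.1.5.** Let $X$ be Montel, with defining seminorms $(q_j)_{j\ge1}$. Under (C′), choose $t_j>0$ with $\mathbb E\,e^{t_jq_j(X_1)}\le2$, and put $Q=\sum_j2^{-j}t_jq_j$. By convexity, $\mathbb E\,e^{Q(X_1)}\le2$. The set $\{Q\le1\}$ is closed and bounded, hence compact. So (7) gives a good LDP.

Suppose that $X$ is not Montel. There are a continuous seminorm $q$ and a bounded sequence $(y_k)$ with $q(y_k-y_l)\ge1$ for $k\ne l$. We use the Kadec–Pełczyński criterion [AK06, Theorem 1.5.6]: a bounded subset of a Banach space, at positive distance from $0$, contains a basic sequence unless its weak closure is weakly compact and avoids $0$.

The exception cannot occur for the set of differences $y_k-y_l$, $k\neq l$, in $X_q$. Indeed, weak compactness would give a weakly convergent subsequence of $(y_k)$, whose consecutive differences tend weakly to $0$. We thus obtain a bounded sequence $(x_k)$ in $X$ and an equicontinuous sequence $(x_k^*)$ in $X^*$ with $x_k^*(x_l)=\delta_{kl}$. The $x_k$ are uniformly separated, so every subset of $\{x_k:k\ge1\}$ is closed.

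Split the indices into blocks $I_j$ of cardinality $\lceil e^{j^2}\rceil$, and put
$$\mu=\frac12\delta_0+\sum_{j\ge1}\frac{2^{-j-1}}{\#I_j}\sum_{k\in I_j}\delta_{jx_k}.$$
Since $(x_k)$ is bounded, (C′) holds. For $k\in I_j$,
$$p(jx_k^*)\le\log\big(1+e^{j^2}/\#I_j\big)\le\log2,$$
so $s(x_k)\le\log2-j$. The closed set $A=\{x_k:k\in I_j,\ j\ge3\}$ therefore satisfies $\sup_As\le\log2-3<-\log4$.

On the other hand, for $n\ge3$, take $X_1$ in the $n$-th block and all other terms equal to $0$. This gives $\mathbb P(\overline X_n\in A)\ge4^{-n}$, and the LDP fails. ∎

## 7 Complements

### 7.1 Dependent sequences

Proposition 6.2.1 does not use independence. Let $(Z_n)$ be any sequence satisfying (8) in a complete log-nuclear space, and put
$$\overline p(\lambda)=\limsup_{n\to\infty}\frac1n\log\mathbb E\,e^{n\lambda(Z_n)}.$$
Chebyshev's inequality on open half-spaces gives $\overline s\le-\overline p^{\,*}$. By Lemma 6.1.1, the Gärtner–Ellis upper bound then holds for all measurable sets, with no tightness assumption. By Theorem 3.1.2, this property also characterizes log-nuclearity among separable Fréchet spaces.

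### 7.2 Quotients

Log-nuclearity passes to subspaces and products, but Cramér's theorem does not pass to quotients. Consider the space of sequences $(x_i)_{i\ge1}$ with $x_i\in\ell_\infty^{2^{i+1}}$ and $i^j\|x_i\|\to0$ for all $j$. It satisfies (4).

By Kashin's theorem [Kas77], $\ell_2^N$ embeds in $\ell_1^{2N}$ with distortion bounded independently of $N$. By duality, $\ell_2^N$ is uniformly isomorphic to a quotient of $\ell_\infty^{2N}$. Our space therefore has a quotient of the same form with blocks $\ell_2^{2^i}$. This quotient has the Hilbertian norms $(\sum_ii^{2j}\|x_i\|^2)^{1/2}$. It is not nuclear, because $\sum_i2^ii^{-j}=\infty$ for every $j$. By Proposition 4.2.2 and Theorem 3.1.2, Cramér's theorem fails in it.

### 7.3 Other spaces

We have proved converses only for separable Fréchet spaces and their duals. For an arbitrary complete measurable locally convex space, Theorem 3.1.1 gives a sufficient condition, and we do not know a geometric characterization.
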